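\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}

\title{Multi-component Matching Queues in Heavy Traffic:\\ A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a matching system in which $K\ge2$ categories of components arrive in independent Poisson streams and have exponential patience times. One component of each category is removed as soon as all categories are present. Suppose that the arrival rates are $\lambda_0n+\beta_i\sqrt n+o(\sqrt n)$, and that the patience rates and the scaled initial queue lengths converge. Xie showed that the diffusion-scaled queue lengths then converge weakly to the unique strong solution of a coupled stochastic integral equation. We give a short pathwise proof of this theorem. The integrated queue length solves an ordinary differential equation whose right-hand side converges by the classical limit theorems for the Poisson process. One application of Gronwall's inequality then gives the convergence. No martingale, moment estimate, a priori bound on the queues or generator computation is needed.
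\end{abstract}

\noindent\textbf{Keywords:} matching queues, abandonment, heavy traffic, coupled stochastic integral equations

\section{Introduction}

A product is assembled from $K$ components, one from each of $K$ categories. Each category has its own arrival stream and its own queue. Whenever every queue is occupied, the components at the heads of the queues are matched and depart at once, so some queue is always empty. Components are perishable, and one that waits too long abandons its queue. Xie \cite[Theorem~1]{Xie} found the heavy traffic limit of this system under Markovian assumptions. This article gives a simpler proof of that theorem.

\subsection{Motivation}

For $K=2$ the system is a double-ended queue, described by one signed queue length. For larger $K$, as in assemble-to-order production, the queues are coupled in two ways. The number of matches is a minimum over all categories, and the abandonments inside this minimum depend on the past of the queues.

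The proof in \cite{Xie} separates the abandonments into a drift and a martingale. Removing the martingale requires a bound on the queues, which in turn rests on a moment bound for the martingale. A comparison of scales suggests a shorter route. The queues are of order $\sqrt n$, so the number of abandonments is of order $\sqrt n$, and this is also the number by which the queues are divided. The abandonments should therefore be governed by a law of large numbers alone.

\subsection{Contributions}

We prove the whole of \cite[Theorem~1]{Xie} under its original assumptions, using two elementary lemmas.

(i) We write the strong law for the abandonment clocks with an error at most $\eta_n(1+u)$ for \emph{all} $u\ge0$, where $\eta_n\to0$ (Lemma~\ref{lem:lln}). This bound can be evaluated at the integrated queue length without knowing its size. It replaces the martingale construction and both moment bounds in \cite[Lemma~3, Propositions~4 and~5]{Xie}.

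(ii) We take the integrated queue length as the unknown. The coupled limit equation becomes an ordinary differential equation with a Lipschitz right-hand side. A single estimate compares its solution directly with the $n$th system (Lemma~\ref{lem:ode}). This replaces the contraction and continuity arguments in \cite[Theorem~6 and Section~3.3]{Xie}.

\subsection{Literature Review}

Assembly-like queues go back to Harrison \cite{Har}. Gurvich and Ward \cite{GW} studied the control of matching queues without abandonment through an imbalance process. Liu, Gong and Kulkarni \cite{LGK} obtained diffusion limits for double-ended queues with renewal arrivals and exponential patience times.

The model treated here, the minimum formula for the number of matches and the limit equation are all due to Xie \cite{Xie}. Later, Xie and Figueroa-L\'opez \cite{XF} studied the system with finite or infinite buffers by another method. They expand the generators, whose coefficients depend on which queues are empty, and appeal to convergence theorems for semigroups. These are the two earlier approaches known to us.

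Our tools are classical. Combining the Poisson strong law with Gronwall's inequality is Kurtz's argument for fluid limits of Markov chains \cite[Chapter~11]{EK}. Pang, Talreja and Whitt \cite[Section~4]{PTW} explain how Lipschitz integral equations yield diffusion limits. Following Mandelbaum and Pats \cite{MP}, they also give a proof without martingales for the infinite-server queue. That proof first establishes a fluid limit and then inserts it as a random time change into a functional central limit theorem. Here we apply the fluid argument directly on the diffusion scale, so these two stages become one.

\subsection{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:weak} states the theorem and the two lemmas, and proves the theorem. Section~\ref{sec:concl} concludes. The remaining proofs are in Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
For $z,w\in\R^K$, let $|z|=\max_i|z_i|$ and $z\diamond w=(z_iw_i)_{i\le K}$, and let $I=(1,\dots,1)^\intercal$. We write $C^K[0,T]$ and $D^K[0,T]$ for the spaces of continuous paths and of right-continuous paths with left limits, with values in $\R^K$. The latter carries the product Skorokhod topology, and $\Rightarrow$ denotes weak convergence. We set $\|f\|_T=\sup_{t\le T}|f(t)|$. Gronwall's inequality is used in the following form: if $f$ is bounded and measurable, $a,b\ge0$, and $f(t)\le a+b\int_0^tf(s)\,ds$ on $[0,T]$, then $f(t)\le ae^{bt}$ on $[0,T]$.

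\section{Stochastic Model}\label{sec:model}

Fix $K\ge2$. In the $n$th system, components of category $i$ arrive according to a Poisson process $A_i^n$ of rate $\lambda_i^n$, and each waiting component abandons at rate $\delta_i^n>0$. We assume that $\delta_i^n\to\delta_i>0$. Let $N_1,\dots,N_K$ be unit rate Poisson processes, with all $2K$ processes $A_i^n,N_i$ independent. As in \cite{Xie}, the queue lengths $Q_i^n$, the abandonment counts $G_i^n$ and the number of matches $R^n$ satisfy
\begin{align}
Q_i^n(t)&=Q_i^n(0)+A_i^n(t)-G_i^n(t)-R^n(t),\label{eq:Q}\\
R^n(t)&=\min_{1\le j\le K}\{Q_j^n(0)+A_j^n(t)-G_j^n(t)\},\label{eq:R}\\
G_i^n(t)&=N_i\Big(\delta_i^n\int_0^tQ_i^n(s)\,ds\Big).\label{eq:G}
\end{align}
These equations are solved one jump at a time, as usual (cf.\ \cite[Lemma~2.1]{PTW}). Only finitely many jumps occur in $[0,T]$, since each component arrives and abandons at most once. Thus the path of $Q^n$ on $[0,T]$ is a measurable function of $N$ and of the path of $A^n$ on $[0,T]$.

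\medskip\noindent\textbf{Assumption 1} (Initial conditions). The vector $Q^n(0)$ is deterministic, its entries are nonnegative integers, at least one of them is zero, and $Q^n(0)/\sqrt n\to x\in\R^K$.

\medskip\noindent\textbf{Assumption 2} (Heavy-traffic condition). There are $\lambda_0>0$ and $\beta\in\R^K$ such that $(\lambda_i^n-\lambda_0n)/\sqrt n\to\beta_i$ for every $i$.

\section{Weak Convergence}\label{sec:weak}

Put $\hat Q^n=Q^n/\sqrt n$ and $\hat G^n=G^n/\sqrt n$. Let $W$ be a standard $K$-dimensional Brownian motion, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_K)$, where $\sigma_i=\sqrt{\lambda_0}$.

\begin{theorem}[Xie \cite{Xie}]\label{thm}
Let $T>0$, and let Assumptions 1--2 hold for the model of Section~\ref{sec:model}. The equation
\begin{equation}\label{eq:limit}
\begin{aligned}
X(t)&=x+\beta t+\Sigma W(t)-\int_0^t\delta\diamond X(s)\,ds-R(t)I,\\
R(t)&=\min_{1\le j\le K}\Big\{x_j+\beta_jt+\sigma_jW_j(t)-\int_0^t\delta_jX_j(s)\,ds\Big\}
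\end{aligned}
\end{equation}
has a unique strong solution $X$. This solution is a diffusion, that is, a continuous strong Markov process, and $\prod_{j=1}^KX_j(t)=0$ for all $t$. Moreover, $\hat Q^n\Rightarrow X$ in $D^K[0,T]$ as $n\to\infty$.
\end{theorem}

We begin by writing the $n$th system and the limit in the same form. Define
\[
\pi(z)=z-\big(\min_jz_j\big)I,\qquad z\in\R^K.
\]
The map $\pi$ is positively homogeneous and is unchanged when a multiple of $I$ is added to its argument. Also $|\min_jz_j-\min_jw_j|\le|z-w|$. Hence
\begin{equation}\label{eq:pi}
|\pi(z)-\pi(w)|\le2|z-w|,\qquad \pi(z+w)=\pi(\pi(z)+w).
\end{equation}
Introduce the inputs
\[
Y^n(t)=\frac{Q^n(0)+A^n(t)-\lambda_0ntI}{\sqrt n},\qquad Y(t)=x+\beta t+\Sigma W(t),
\]
and the scaled clocks $g_i^n(u)=N_i(\sqrt n\,\delta_i^nu)/\sqrt n$. Then \eqref{eq:Q}--\eqref{eq:G} and \eqref{eq:limit} read, respectively,
\begin{align}
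\hat Q^n(t)&=\pi\big(Y^n(t)-\hat G^n(t)\big),\qquad \hat G_i^n(t)=g_i^n\Big(\int_0^t\hat Q_i^n(s)\,ds\Big),\label{eq:pre}\\
X(t)&=\pi\Big(Y(t)-\delta\diamond\int_0^tX(s)\,ds\Big).\label{eq:lim}
\end{align}
So \eqref{eq:lim} is \eqref{eq:pre} with $Y^n$ replaced by $Y$ and $g_i^n(u)$ replaced by $\delta_iu$. The first lemma shows that the second replacement is a small change. The second lemma shows that small changes have a small effect.

\subsection{Law of Large Numbers for the Clocks}

\begin{lemma}\label{lem:lln}
Almost surely, as $n\to\infty$,
\[
\eta_n:=\max_{1\le i\le K}\ \sup_{u\ge0}\frac{|g_i^n(u)-\delta_iu|}{1+u}\longrightarrow0 .
\]
\end{lemma}

This is a restatement of the strong law $N_i(v)/v\to1$; see Appendix~\ref{app:lln}. Since the supremum runs over all $u\ge0$, we may substitute the random value $u=\int_0^t\hat Q_i^n(s)\,ds$. This gives, for every $t$,
\begin{equation}\label{eq:Gbound}
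\Big|\hat G^n(t)-\delta\diamond\int_0^t\hat Q^n(s)\,ds\Big|\le\eta_n\Big(1+\int_0^t|\hat Q^n(s)|\,ds\Big).
\end{equation}

\subsection{Stability of the Integral Representation}

The next lemma is deterministic.

\begin{lemma}\label{lem:ode}
Let $y\in C^K[0,T]$.

\smallskip\noindent(a) Exactly one integrable function $\xi$ satisfies $\xi(t)=\pi\big(y(t)-\delta\diamond\int_0^t\xi(s)\,ds\big)$ for all $t\in[0,T]$. It is continuous, and we denote it by $\Gamma(y)$.

\smallskip\noindent(b) Let $\tilde y,\gamma\in D^K[0,T]$ and $q=\pi(\tilde y-\gamma)$. Suppose that, for some $\eta\ge0$ and all $t\in[0,T]$,
\begin{equation}\label{eq:hyp}
\Big|\gamma(t)-\delta\diamond\int_0^tq(s)\,ds\Big|\le\eta\Big(1+\int_0^t|q(s)|\,ds\Big).
\end{equation}
Then
\[
\|q-\Gamma(y)\|_T\le2\Big(\|\tilde y-y\|_T+\eta\big(1+T\|\Gamma(y)\|_T\big)\Big)e^{2(|\delta|+\eta)T}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:ode}. Part (a) is the Picard--Lindel\"of theorem for $\int_0^t\xi(s)\,ds$. Part (b) is Gronwall's inequality, after the unknown size of $q$ in \eqref{eq:hyp} has been absorbed through $|q|\le|\xi|+|q-\xi|$.

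\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

\begin{proof}
\emph{The limit.} By Lemma~\ref{lem:ode}(a), for each Brownian path, \eqref{eq:lim} has exactly one solution $X=\Gamma(Y)$, and it is continuous. By uniqueness, the solutions for different horizons agree, so $X$ is defined on $[0,\infty)$. Lemma~\ref{lem:ode}(b) with $\eta=0$ shows that $X|_{[0,t]}$ is a continuous function of $Y|_{[0,t]}$. Hence $X$ is adapted to $W$ and is the unique strong solution. Every value of $\pi$ has a zero entry, so $\prod_jX_j(t)=0$.

For a finite stopping time $\tau$, the identity in \eqref{eq:pi} gives
\[
X(\tau+t)=\pi\Big(X(\tau)+\beta t+\Sigma\big(W(\tau+t)-W(\tau)\big)-\delta\diamond\int_0^tX(\tau+s)\,ds\Big).
\]
By uniqueness, $X(\tau+\cdot)$ is the image under $\Gamma$ of the input started at $X(\tau)$ and driven by $W(\tau+\cdot)-W(\tau)$. The latter is a Brownian motion independent of the past at $\tau$. Thus $X$ is strong Markov.

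\smallskip
\emph{The convergence.} The Poisson functional central limit theorem states that $(A_i^n(t)-\lambda_i^nt)/\sqrt{\lambda_i^n}$, as a process in $t$, converges weakly to a standard Brownian motion when $\lambda_i^n\to\infty$ (see \cite[Section~4.2]{PTW}). With independence and Assumptions 1--2, this gives $Y^n\Rightarrow Y$. By Skorokhod's representation theorem \cite[Theorem~6.7]{Bil}, we may realize the $A^n$ and $W$ on one space so that $Y^n\to Y$ almost surely. Since $Y$ is continuous, this means $\|Y^n-Y\|_T\to0$. Take $N$ independent of all these processes, and construct $Q^n$ from $(A^n,N)$. The law of $Q^n$ is unchanged.

By \eqref{eq:pre} and \eqref{eq:Gbound}, Lemma~\ref{lem:ode}(b) applies with $y=Y$, $\tilde y=Y^n$, $\gamma=\hat G^n$ and $\eta=\eta_n$. Therefore
\begin{equation}\label{eq:final}
\|\hat Q^n-X\|_T\le2\Big(\|Y^n-Y\|_T+\eta_n\big(1+T\|X\|_T\big)\Big)e^{2(|\delta|+\eta_n)T}.
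\end{equation}
By Lemma~\ref{lem:lln}, the right-hand side tends to zero almost surely. Hence $\hat Q^n\Rightarrow X$.
\end{proof}

\subsection{Patient Initial Components}

The definition of the abandonment process in \cite{Xie}, and the proof given there, use \eqref{eq:G}, under which every waiting component may abandon. Assumption~1 of that paper also says in words that the components present at time zero never abandon. The theorem holds under this reading too.

The initial components are matched first, so $H_i^n(t)=(Q_i^n(0)-R^n(t))^+$ of them remain in queue $i$ at time $t$. Accordingly, \eqref{eq:G} becomes
\begin{equation}\label{eq:G2}
G_i^n(t)=N_i\Big(\delta_i^n\int_0^t\big(Q_i^n(s)-H_i^n(s)\big)\,ds\Big).
\end{equation}

\begin{proposition}\label{prop}
Theorem~\ref{thm} remains true when \eqref{eq:G} is replaced by \eqref{eq:G2}.
\end{proposition}

Only the value of $\eta$ in Lemma~\ref{lem:ode}(b) changes; see Appendix~\ref{app:init}.

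\section{Conclusion}\label{sec:concl}

With Poisson arrivals and exponential patience times, the heavy traffic limit of the matching queue follows from the pathwise inequality \eqref{eq:final}. The arrivals enter through their central limit theorem, the abandonments through their strong law, and the matching rule through the properties \eqref{eq:pi} of $\pi$. The argument does not supply the moment bounds that \cite{Xie} also uses to study cost functionals. It relies on the clock representation \eqref{eq:G}, so general patience distributions would need a further idea.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}

Work on the almost sure event that $N_i(v)/v\to1$ as $v\to\infty$ for every $i$. For each $\varepsilon>0$ there is then a finite random constant $C_\varepsilon$ such that $|N_i(v)-v|\le C_\varepsilon+\varepsilon v$ for all $v\ge0$ and all $i$. Taking $v=\sqrt n\,\delta_i^nu$ and dividing by $\sqrt n$, we get
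\[
|g_i^n(u)-\delta_iu|\le\frac{C_\varepsilon}{\sqrt n}+\big(\varepsilon\delta_i^n+|\delta_i^n-\delta_i|\big)u,\qquad u\ge0.
\]
Hence $\limsup_n\eta_n\le\varepsilon|\delta|$, and $\varepsilon$ is arbitrary. \qed

\subsection{Proof of Lemma \ref{lem:ode}}\label{app:ode}

(a) An integrable solution $\xi$ is continuous, because the right-hand side of its equation is. So solutions correspond, through $\xi=u'$, to $C^1$ solutions of
\[
u'(t)=\pi\big(y(t)-\delta\diamond u(t)\big),\qquad u(0)=0.
\]
The right-hand side is continuous in $(t,u)$. By \eqref{eq:pi}, it is globally Lipschitz in $u$ with constant $2|\delta|$. Under these two conditions the Picard--Lindel\"of theorem gives exactly one $C^1$ solution on $[0,T]$.

(b) Put $\xi=\Gamma(y)$ and $f=|q-\xi|$, which is bounded and measurable. By \eqref{eq:hyp} and $|q|\le\|\xi\|_T+f$,
\[
\Big|\gamma(t)-\delta\diamond\int_0^t\xi(s)\,ds\Big|\le\eta\big(1+T\|\xi\|_T\big)+(|\delta|+\eta)\int_0^tf(s)\,ds.
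\]
Since $\pi$ is $2$-Lipschitz, it follows that
\[
f(t)\le2\|\tilde y-y\|_T+2\eta\big(1+T\|\xi\|_T\big)+2(|\delta|+\eta)\int_0^tf(s)\,ds.
\]
Gronwall's inequality gives the claim. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:init}

Use the coupling of Section~\ref{sec:proof}, and fix a sample point at which $\|Y^n-Y\|_T\to0$ and $\eta_n\to0$. Put $\hat H^n=H^n/\sqrt n$. Since $0\le H_i^n\le Q_i^n$, the definition of $\eta_n$ and \eqref{eq:G2} give \eqref{eq:Gbound}, and hence \eqref{eq:final}, with $\eta_n$ replaced by
\[
\eta_n'=\eta_n+|\delta|\int_0^T|\hat H^n(s)|\,ds.
\]
It suffices to show that $\eta_n'\to0$.

Because $|\hat H^n|\le|\hat Q^n(0)|$, the sequence $\eta_n'$ is bounded. Then \eqref{eq:final} shows that $\|\hat Q^n\|_T$ is bounded in $n$, and \eqref{eq:Gbound} shows the same for $\|\hat G^n\|_T$. Consequently, for each $t\in(0,T]$,
\[
\frac{R^n(t)}{\sqrt n}=\lambda_0\sqrt n\,t+\min_j\{Y_j^n(t)-\hat G_j^n(t)\}\longrightarrow\infty,
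\]
so $\hat H^n(t)=0$ for all large $n$. Bounded convergence gives $\eta_n'\to0$. \qed

\end{document}
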